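# On optimal almost sure rates for self-tuning stochastic approximation in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown function $f:[0,\infty)\times\mathbb R^N\to\mathbb R^N$ with root $\alpha$ is observed along an input $x$ through the output $dy=f(t,x)\,dt+G\,db$. We construct one closed loop whose input converges to $\alpha$ with probability one and in every mean. It suffices that $f$ be locally Lipschitz and have a Lyapunov function, and that the clock $\tau(t)$, the integral of $\|G\|^{-2}$ (capped if necessary), be finite and unbounded. Suppose further that, relative to a nondegenerate local Lyapunov function, the restoring force at distance $r$ from $\alpha$ is at least $\psi(r)$, where $\psi(r)/r$ is positive and nondecreasing. Then the error is almost surely $O\big(\psi^{-1}(\sqrt{\log\log\tau/\tau}\,)\big)$, although the loop knows neither $\psi$ nor the Lyapunov functions. For non-random isotropic noise and every such $\psi$, no procedure improves this order on the whole class, and none is consistent on it if the clock is bounded.

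**Key words:** Stochastic approximation, Ito integrals, adaptive gains, iterated logarithm, minimax rates.

## 1. Introduction

A continuous-time approximation procedure steers the input of a noisy system to a zero of an unknown function, using only the past of the output. Sen and Athreya [11] studied the system $dy=f(t,x)\,dt+G\,db$ under the Robbins–Monro [10] feedback $dx=-g\,dy$. They assumed that $f$ is globally Lipschitz in $x$, that $(x-\alpha)^\top f$ has a positive lower bound on annuli about $\alpha$, and that the non-random gain satisfies $\int g=\infty$ and $\int g^2E\|G\|^2<\infty$. They proved almost sure convergence and, under fourth moment conditions, convergence in $r$th mean for $r<4$. For feedback of this type, the literature also covers general Lyapunov functions [7], semimartingale noise [6] and, for time-independent $f$, more slowly fading noise [1].

The hypotheses of [11] let $f$ be arbitrarily flat at $\alpha$ and vary irregularly in time. How fast can the root then be found? At a regular root, efficient procedures are classical [5, 8, 13]. For unknown flatness, the closest results known to us concern a fixed $f$ in discrete time, and they lose powers of the logarithm.

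- Juditsky and Nesterov [3] treat uniformly convex minimization with unknown convexity parameters.
- Zhu, Chatterjee, Duchi and Lafferty [15] adapt to the modulus of a convex function of one variable. They list the logarithmic loss and higher dimensions among the remaining problems.
- Yu, Banerjee and Ritov [14] treat scalar functions with $|f(x)|\ge c|x-\alpha|^p$ near the root, given an interval containing $\alpha$ and a noise bound. With high probability their error after $n$ observations is $O((\log^3n/n)^{1/(2p)})$, without knowledge of $p$.

Here we keep the system of [11], weaken its hypotheses and change the feedback. The new loop converges almost surely and in every mean, without growth conditions on $f$ or moment conditions on $G$ (Theorem 2). For every system covered by [11], and for others with a nondegenerate local Lyapunov function, it has an explicit almost sure rate (Theorem 3). With bounded noise and a restoring force of order $r^p$, $p\ge1$, this rate is $(\log\log t/t)^{1/(2p)}$. It holds in every dimension, for time-dependent $f$, and for the input itself. For non-random isotropic noise, the rate is minimax up to a constant for every flatness profile considered (Theorem 4). Non-random gains in the loop of [11] must lose a power of $t$ on some $f$ (Theorem 5).

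Several ingredients are borrowed. Stages with a halved radius and a gain proportional to it appear in [3]. Undoing a step resembles backtracking in noisy search [4] and the radius rule of trust region methods. Restarting within growing bounds comes from Chen and Zhu [2], and perturbing the input to learn about $f$ goes back at least to Venter [13]. The lower bound uses a hypercube in the manner of Assouad (see [12]). The additional device is an exit test. We push the input in each coordinate direction and see whether the feedback can hold it in a ball. This locates the root without any information on the flatness of $f$.

## 2. The problem and results

We use the Euclidean norm for vectors and the operator norm for matrices. The closed ball with centre $c$ and radius $r$ is $B(c,r)$. Let $b$ be an $M$-dimensional Wiener process for a filtration satisfying the usual conditions. Let $G$ be a progressively measurable $N\times M$ matrix process with locally square integrable paths. An input $x$ produces the output

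$$dy(t)=f(t,x(t))\,dt+G(t)\,db(t),\qquad y(0)=0. \tag{1}$$

The conditions on $f$ are as follows.

(2) $f$ is Borel measurable and $f(t,\alpha)=0$ for all $t$. On each bounded subset of $[0,\infty)\times\mathbb R^N$, $f$ is Lipschitz in $x$, uniformly in $t$.

(3) There is a $V\in C^2(\mathbb R^N)$ with a strict local minimum $V(\alpha)=0$ such that, for each $0<\varepsilon<1$,
$$\inf\{\nabla V(x)^\top f(t,x):\ t\ge0,\ \varepsilon\le\|x-\alpha\|\le1/\varepsilon\}>0.$$

For the noise, choose a Borel function $h:[0,\infty)\to[0,\infty]$ and define a weight and a *clock* by

$$w(t)=\min\{h(t),\|G(t)\|^{-2}\},\qquad \tau(t)=\int_0^tw(u)\,du. \tag{4}$$

We assume:

(5) With probability one, $\tau(t)<\infty$ for all $t$ and $\tau(t)\to\infty$.

The cap $h$ serves only to keep the clock finite. If $\|G\|^{-2}$ is locally integrable, one may take $h=\infty$.

*Remark:* The hypotheses of [11] imply (2), and (3) with $V=\frac12\|x-\alpha\|^2$. They imply (5) with $h=g$, because $g\le w+g^2\|G\|^2$. The converse fails. For scalar $G(t)=e^{b(t)}$, (5) holds with $h=\infty$. But $EG(t)^2=e^{2t}$, so by the Schwarz inequality no gain satisfies the conditions of [11].

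**The loop.** For $n\ge1$ put

$$A=6\sqrt N,\qquad T_n=2^n,\qquad \ell_n=2\log(n+1),\qquad \nu_n=(\ell_n/T_n)^{1/2}. \tag{6}$$

Form a list of restart points by writing down in succession the blocks $2^{-k}\mathbb Z^N\cap[-k,k]^N$, $k=1,2,\dots$. The *level* is the index of the block from which a point was last taken.

Stage $n$ has a centre $c_n$ and a radius $\rho_n\in\{1,\frac12,\frac14,\dots\}$. Initially $c_1$ is the first point of the list and $\rho_1=1$. The stage consists of $2N$ *probes*, one for each $e\in\{\pm e_1,\dots,\pm e_N\}$. A probe starts at $c_n$, lasts $T_n$ units of the clock, and obeys

$$dx=-\frac{\rho_n}{T_n\nu_n}\,w\,dy+\frac{A\rho_n}{T_n}\,e\,d\tau. \tag{7}$$

If $\|x-c_n\|$ reaches $\rho_n$, the input is stopped there for the rest of the probe. The stage *succeeds* if no probe is stopped, and *fails* otherwise. Let $\bar x_n$ be the average of $x$ with respect to $d\tau$ over the first probe, and set

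$$(c_{n+1},\rho_{n+1})=\begin{cases}(\bar x_n,\ \rho_n/2)&\text{after a success},\\ (c_n,\ 2\rho_n)&\text{after a failure}.\end{cases} \tag{8}$$

If (8) gives a radius greater than 1, or a centre outside $[-k,k]^N$ where $k$ is the level, we *restart* instead. Then $c_{n+1}$ is the next point of the list and $\rho_{n+1}=1$. After each probe, one unit of the clock is spent moving $x$ along a segment, at constant speed in $\tau$, to the starting point of the next probe.

Theorem 1 shows that these rules close the loop, and Theorems 2 and 3 describe its convergence.

**Theorem 1:** Under (2) and (5), there is a unique pair $(x,y)$ of continuous adapted processes satisfying (1) and the above rules. The input $x$ is adapted to the augmented filtration generated by $y$.

**Theorem 2:** Under (2), (3) and (5), $x(t)\to\alpha$ with probability one. Moreover, for every $r>0$, $E\sup_t\|x(t)\|^r<\infty$ and $E\|x(t)-\alpha\|^r\to0$.

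A *gauge* is a continuous function $\psi$ on $[0,\infty)$ such that $\psi(r)/r$ is positive and nondecreasing for $r>0$. For large $s$ put

$$\epsilon_\psi(s)=\psi^{-1}\Big(\sqrt{\log\log s/s}\Big).$$

**Theorem 3:** Assume (2), (3) and (5). Let $W\in C^2(\mathbb R^N)$ satisfy $W(\alpha)=0$ and $\nabla W(\alpha)=0$, and let the eigenvalues of $\nabla^2W(\alpha)$ lie in $[1/\kappa,1]$, where $\kappa\ge1$. Suppose that, for a gauge $\psi$, all $t\ge 0$ and all $x$ in a fixed neighbourhood of $\alpha$,

$$\nabla W(x)^\top f(t,x)\ge\|x-\alpha\|\,\psi(\|x-\alpha\|). \tag{9}$$

Then, with probability one,

$$\limsup_{t\to\infty}\frac{\|x(t)-\alpha\|}{\epsilon_\psi(\tau(t))}\le C(N,\kappa),$$

where $C(N,\kappa)$ depends only on $N$ and $\kappa$ and is bounded by a polynomial in them.

*Remark:* Under the hypotheses of [11], (9) holds with $W=\frac12\|x-\alpha\|^2$, $\kappa=1$ and some gauge (Lemma 1 of the Appendix). The gauge $\psi(r)=\lambda r^p$, $p\ge1$, gives the rate $(\log\log\tau/\tau)^{1/(2p)}$. A gauge equal to $e^{-1/r}$ near zero gives $1/\log\tau$.

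For the lower bound, a *procedure* is a pair $(x,\hat\alpha)$ of progressively measurable functionals of the output and of a random seed independent of $b$. Here $x$ is the input and $\hat\alpha$ is an estimate, which may equal $x$. Equation (1) is understood in the weak sense.

**Theorem 4:** Let $G(t)=\sigma(t)I$, where $\sigma>0$ is non-random and $\sigma^2$, $\sigma^{-2}$ are locally integrable. Let $\tau(t)=\int_0^t\sigma^{-2}$. Given a gauge $\psi$, let $\mathcal C_\psi$ be the class of bounded, globally Lipschitz, time-independent $f$ satisfying (2), (3) and (9) with $V=W=\frac12\|x-\alpha\|^2$ for some $\alpha$. Consider any procedure, which may depend on $\psi$ and $\sigma$.

(i) If $\tau(\infty)=\infty$, there is an $f\in\mathcal C_\psi$ for which, with probability one,
$$\limsup_{t\to\infty}\frac{\|\hat\alpha(t)-\alpha\|}{\epsilon_\psi(\tau(t))}\ge\frac1{96}.$$

(ii) If $\tau(\infty)<\infty$, there is an $f\in\mathcal C_\psi$ for which $\hat\alpha(t)$ does not converge to $\alpha$ in probability.

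The last theorem explains why the feedback had to be changed.

**Theorem 5:** Let $N=M=1$, $G=1$ and $\phi(z)=z\min(z^2,1)$. Let $g\ge0$ be non-random and locally square integrable, with $\int_0^\infty g=\infty$. Consider the loop $dx=-g\,dy$, $x(0)=0$. Let $a,a'>0$, and suppose that almost surely

- $x(t)=O(t^{-a})$ when $f(x)=x$;
- $x(t)-\alpha=O(t^{-a'})$ when $f(x)=\phi(x-\alpha)$, for both $\alpha=0$ and $\alpha=1$.

Then $a+a'\le\frac12$.

By Theorem 3, the loop (7)–(8) attains all $a<\frac12$ and $a'<\frac16$ simultaneously.

## 3. Proofs

We omit the stage index when no confusion can arise, and write $z=x-\alpha$. The facts used from stochastic calculus may be found in [9].

### (a) Proof of Theorem 1

Each probe and each transfer begins when $\tau$ first reaches a non-random value. By (5), these instants are finite stopping times tending to infinity. Since $w^2\|G\|^2\le w$, the process $\int wG\,db$ is well defined and continuous.

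Substituting (1) in (7) gives an ordinary integral equation with a continuous forcing term. In the argument of $f$, replace $x$ by its projection on $B(c,\rho)$. By (2), Picard iteration converges path by path on bounded intervals to a unique continuous adapted solution. We stop this solution at the sphere. Induction over the probes constructs $x$, and (1) defines $y$.

The quadratic covariation matrix of $y$ is $\int GG^\top dt$, and it is adapted to the filtration of $y$. Its left derivative gives a version of $GG^\top$, and hence of $w$, that is predictable for this filtration. Thus $\tau$ and $Y=\int w\,dy$ are adapted to it. Equation (7) integrates explicitly in terms of the increments of $Y$ and $\tau$, so the rules express $x(t)$ through the paths of $Y$ and $\tau$ up to time $t$. ∎

### (b) Proof of Theorem 2

For a probe starting at time $S$, write
$$\langle F\rangle_t=T^{-1}\int_S^tF(u,x(u))\,d\tau(u).$$
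For a probe that is not stopped, $\langle F\rangle$ denotes the value at its end, which is an average. The next proposition contains all the probability needed for Theorems 2 and 3. Its proof is postponed to part (f).

**Proposition 1:** Let $\Phi\in C^2(\mathbb R^N)$ and $K\ge1$. Let $H$ and $L$ be the maxima of $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ on $B(c_n,\rho_n)$. There is a random index $n(\Phi,K)$, with $P\{n(\Phi,K)>n\}\le4N/n$, such that the following hold at every stage $n\ge n(\Phi,K)$.

(i) In each probe, until it ends or is stopped,
$$\Phi(x(t))+\frac\rho\nu\langle\nabla\Phi^\top f\rangle_t\le\Phi(c)+(A+K)\rho\langle\|\nabla\Phi\|\rangle_t+\frac{H\rho}K+\frac{NL\rho^2}{2\ell}. \tag{10}$$

(ii) If $K=1$, $\ell\ge N$ and the stage succeeds, then in each probe
$$\langle\nabla\Phi^\top f\rangle\le\nu\,\big((A+3)H+L\big). \tag{11}$$

(iii) If, in addition to the conditions of (ii), $\nabla\Phi^\top f\ge0$ on $B(c,\rho)$ at all times, then
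$$\|\nabla\Phi(c)\|\le AL\rho. \tag{12}$$

Note that (3) and $\nabla V(\alpha)=0$ give $\nabla V^\top f\ge0$ everywhere.

*Step 1. For each bounded set $\mathcal K$ and each $\delta>0$ there is a non-random $n_0$ with the following property. If $n\ge\max\{n_0,n(V,1)\}$, $c_n\in\mathcal K$ and stage $n$ succeeds, then $\|\bar x_n-\alpha\|\le\delta$.*

The probes stay in a fixed ball $B(\alpha,R)$, on which $\nabla V$ and $\nabla^2V$ are bounded. By (3), there is a $\beta>0$ such that $\nabla V^\top f\ge\beta$ for $\delta/2\le\|z\|\le R$. Hence, on this ball,
$$\|z\|\le\delta/2+R\beta^{-1}\nabla V^\top f.$$
Average over the first probe, and use (11) and $\nu_n\to0$.

*Step 2. For each $r\in(0,1]$ there are non-random $\delta\in(0,1)$, $K$ and $n_0$ such that stage $n$ succeeds whenever $n\ge\max\{n_0,n(V,K)\}$, $\rho_n\ge r$ and $\|c_n-\alpha\|\le\delta$.*

Choose $0<s\le r/2$ so that $v=\min_{\|z\|=s}V>0$. Choose $\delta<s$ so that $V\le v/5$ on $B(\alpha,\delta)$. The probes stay in $B(\alpha,2)$, where $\|\nabla V\|\le H_0$ and $\|\nabla^2V\|\le L_0$, say. Choose $K\ge1$ with $H_0/K\le v/5$.

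The part of $B(\alpha,2)$ on which $(A+K)\|\nabla V\|\ge v/5$ is compact and excludes $\alpha$. So (3) gives, for all large $n$,
$$(A+K)\|\nabla V\|\le\nu_n^{-1}\nabla V^\top f+v/5\quad\text{on }B(\alpha,2).$$
Also $NL_0/(2\ell_n)\le v/5$ for large $n$. Since $\rho\le1$, (10) yields $V(x(t))\le4v/5$. No probe can therefore reach the sphere $\|z\|=s$. Thus $\|x-c\|<2s\le\rho$, and the stage succeeds.

*Step 3. The number of restarts is finite.*

Apply Step 2 with $r=1$, and then Step 1 with the resulting $\delta$ and $\mathcal K=B(\alpha,1)$. We obtain a random $n^*$ with $P\{n^*>n\}=O(1/n)$. When $n\ge n^*$ and $\|c_n-\alpha\|\le\delta$, a success gives $\|\bar x_n-\alpha\|\le\delta$, and a failure is possible only if $\rho_n\le\frac12$.

Choose $k_0$ such that, for every $k\ge k_0$, block $k$ meets $B(\alpha,\delta)$ and $B(\alpha,1)\subset[-k,k]^N$. Suppose that at some stage $n\ge n^*$ the level is at least $k_0$ and $\|c_n-\alpha\|\le\delta$. By induction, the centre then stays in $B(\alpha,\delta)$ and no further restart occurs.

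Let $k^*$ be the level at stage $n^*$. The loop cannot get past block $\max\{k_0,k^*+1\}$, because that block contains a point of $B(\alpha,\delta)$. Block $k$ has more than $2^k$ points and each stage uses at most one, so $k^*\le1+\log_2n^*$. Hence

$$\sup_t\|x(t)\|\le1+\sqrt N\max\{k_0,\ 2+\log_2n^*\}. \tag{13}$$

The right side has moments of all orders.

*Step 4. Convergence.*

After the last restart the centres are bounded. There are infinitely many successes, since the radius cannot double indefinitely. Centres now change only at successes, so Step 1 gives $c_n\to\alpha$.

By Step 2, for each $r=1/j$, every sufficiently late stage with $\rho_n\ge r$ halves the radius. Hence $\rho_n<2r$ eventually, and so $\rho_n\to0$. During a stage without a restart the input stays in $B(c_n,\rho_n)$. Therefore $x(t)\to\alpha$ almost surely. Convergence in $r$th mean follows from (13) by dominated convergence. ∎

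### (c) Proof of Theorem 3

Choose a ball $U$ about $\alpha$ on which (9) holds and $(2\kappa)^{-1}I\le\nabla^2W\le2I$. On $U$,

$$\frac{\|z\|^2}{4\kappa}\le W\le\|z\|^2,\qquad \frac{\|z\|}{2\kappa}\le\|\nabla W\|\le2\|z\|. \tag{14}$$

Put $D_n=\|c_n-\alpha\|$ and $\epsilon_n=\psi^{-1}(\nu_n)$, and define the constants
$$Q=10\kappa A,\qquad \eta=\frac1{8\sqrt\kappa},\qquad K=\frac{4Q}{\eta^2},\qquad \Theta=2(A+K)+\frac{4Q^2}\eta,\qquad \Lambda=\frac{\Theta^2}{\eta^2}.$$

By the proof of Theorem 2, almost surely all sufficiently late stages have these properties: there is no restart, $B(c_n,\rho_n)\subset U$, $\ell_n\ge N/\eta^2$, and $n\ge\max\{n(W,1),n(W,K)\}$. We consider only such stages.

*Step 1. Eventually $D_n\le Q\rho_n$.*

At a success, (12) and (14) give $D_n\le4\kappa A\rho_n$. Therefore
$$D_{n+1}\le(4\kappa A+1)\rho_n\le Q\rho_{n+1}.$$
A failure halves $D_n/\rho_n$. Since successes occur infinitely often, the claim follows. From now on we assume $D_n\le Q\rho_n$.

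*Step 2. Call stage $n$ strong if $\rho_n\ge\Lambda\epsilon_n$. A strong stage with $D_n\le\eta\rho_n$ succeeds. After any successful strong stage, $D_{n+1}\le\eta\rho_{n+1}$.*

In a strong stage, $r_0=\eta^2\rho/\Theta$ is at least $\Theta\epsilon_n$. Hence $\psi(r_0)\ge\Theta\nu$ by Lemma 1. Considering $\|z\|\ge r_0$ and $\|z\|<r_0$ separately in (9), we get
$$\nu^{-1}\nabla W^\top f\ge\Theta(\|z\|-r_0)\quad\text{on }U.$$
We also have $L\le2$ and $H\le2(D+\rho)\le4Q\rho$. Thus each of $\rho\Theta r_0$, $H\rho/K$ and $NL\rho^2/(2\ell)$ is at most $\eta^2\rho^2$. Now (10) and (14) give

$$W(x(t))+\frac{4Q^2}{\eta}\,\rho\,\langle\|z\|\rangle_t\le D^2+3\eta^2\rho^2. \tag{15}$$

If $D\le\eta\rho$, then $W(x(t))\le\rho^2/(16\kappa)$, and so $\|z\|\le\rho/2$. It follows that $\|x-c\|\le5\rho/8$, and the stage succeeds.

In any strong stage, the right side of (15) is at most $2Q^2\rho^2$. If the stage succeeds, the first probe therefore gives
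$$D_{n+1}\le\langle\|z\|\rangle\le\eta\rho_n/2=\eta\rho_{n+1}.$$

*Step 3. The ratio $u_n=\rho_n/\epsilon_n$ is eventually bounded by a constant.*

Since $\nu_n\le\sqrt2\,\nu_{n+1}$, Lemma 1 gives $\epsilon_n\le\sqrt2\,\epsilon_{n+1}$. Thus $u_{n+1}\le u_n/\sqrt2$ after a success, and $u_{n+1}\le3u_n$ after a failure.

Consider a run of consecutive strong stages. It begins with $D/\rho\le Q$, and each failure halves this ratio. By Step 2, the run consists of at most $\mu=\lceil\log_2(Q/\eta)\rceil$ failures followed by successes only. In particular every run is finite, because successes decrease $u_n$ geometrically. A run that follows a stage which is not strong begins with $u_n<3\Lambda$. Hence
$$u_n\le3^{\mu+1}\Lambda\quad\text{for all large }n.$$

During stage $n$ we therefore have
$$\|x(t)-\alpha\|\le(Q+1)\rho_n\le(Q+1)3^{\mu+1}\Lambda\,\epsilon_n.$$
Stage $j$ takes $2N(2^j+1)$ units of the clock. So $2^n\le\tau(t)\le6N2^n$ during stage $n\ge2$. For large $n$ this implies $\nu_n^2\le16N\log\log\tau(t)/\tau(t)$, and Lemma 1 gives $\epsilon_n\le4\sqrt N\,\epsilon_\psi(\tau(t))$. The theorem follows with
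$$C(N,\kappa)=4\sqrt N\,(Q+1)\,3^{\mu+1}\Lambda.$$
This is polynomially bounded, since $3^\mu\le3(Q/\eta)^2$. ∎

### (d) Proof of Theorem 4

Fix a procedure. For bounded $f$, Girsanov's theorem determines the joint law $P_f$ of the seed and the output. Suppose that $\sup_x\|f(x)-f'(x)\|\le\Delta$. Up to time $t$, the density of $P_f$ with respect to $P_{f'}$ is $\exp(X-\frac12[X])$, where $X$ is a continuous $P_{f'}$-martingale with $[X]_t\le\Delta^2\tau(t)$. The square of this density is $\exp(2X-2[X])\,e^{[X]}$, whose mean is at most $e^{\Delta^2\tau(t)}$. By the Schwarz inequality, for every event $F$ determined by time $t$,

$$P_f(F)^2\le e^{\Delta^2\tau(t)}P_{f'}(F). \tag{16}$$

Let $r_k=4^{-k}$. For $\omega\in\{-1,1\}^{\mathbb N}$ put
$$\alpha_\omega=e_1\sum_{j\ge1}\omega_jr_j,\qquad \alpha_k=e_1\sum_{1\le j\le k}\omega_jr_j,$$
so that $\|\alpha_\omega-\alpha_k\|\le r_k/3$. Lemma 2 provides $f_\omega\in\mathcal C_\psi$ with root $\alpha_\omega$, such that reversing the sign of $\omega_k$ changes $f_\omega$ by at most $\Delta_k=5\psi(r_{k-1})$ in the supremum norm.

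For (ii), take $\omega,\omega'$ differing only in the first coordinate. Their roots are at distance $\frac12$. Apply (16) to $F=\{\|\hat\alpha(t)-\alpha_\omega\|<\frac14\}$. If both roots were estimated consistently, the left side would tend to 1 and the right side to 0, which is impossible.

For (i) and large $k$, choose increasing sequences $s_k,t_k\to\infty$ with
$$\log\log s_k/s_k=\psi(r_{k-3})^2,\qquad\tau(t_k)=s_k.$$
Let the $\omega_j$ be independent fair signs, and let $\mathbb P$ be the joint law of $\omega$, the seed and the output. Let $E_k$ be the event that $\omega_k$ differs from the sign of $e_1^\top(\hat\alpha(t_k)-\alpha_{k-1})$, where the sign of 0 is 1. On $E_k$,

$$\|\hat\alpha(t_k)-\alpha_\omega\|\ge\tfrac23r_k=\tfrac1{96}\,\epsilon_\psi(\tau(t_k)). \tag{17}$$

Fix a large $m$ and put
$$\pi=\mathbb P\Big(\bigcap_{j\ge m}E_j^c\Big),\qquad F_k=\bigcap_{m\le j<k}E_j^c\quad(k\ge m).$$
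Reverse $\omega_k$ while keeping the seed and the output path fixed. This leaves $F_k$ and $\alpha_{k-1}$ unchanged, so it maps $F_k\cap E_k^c$ onto $F_k\cap E_k$. Apply (16) at time $t_k$ to the sections of these events at $\omega$ and at its reversal, and average over $\omega$. By Jensen's inequality,
$$\pi^2\le\mathbb P(F_k\cap E_k^c)^2\le e^{\Delta_k^2s_k}\,\mathbb P(F_k\cap E_k).$$
The events $F_k\cap E_k$ are disjoint, so
$$\pi^2\sum_{k\ge m}e^{-\Delta_k^2s_k}\le1.$$
The series diverges by Lemma 3, and hence $\pi=0$.

As $m$ is arbitrary, $E_k$ occurs infinitely often $\mathbb P$-almost surely. By Fubini's theorem and (17), assertion (i) holds with $f=f_\omega$ for almost every $\omega$. ∎

### (e) Proof of Theorem 5

Let $t_j$ be the first time at which $\int_0^tg=j$. When $f(x)=x$, the variable $x(t_{j+1})$ is centred Gaussian with variance at least
$$e^{-2}\int_{t_j}^{t_{j+1}}g^2\ge\frac{e^{-2}}{t_{j+1}-t_j}.$$
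An almost surely bounded Gaussian sequence has bounded variances. Hence $1\le C(t_{j+1}-t_j)t_{j+1}^{-2a}$ for some constant $C$. If $a+a'>\frac12$, it follows that
$$\int_{t_2}^\infty g(t)t^{-2a'}dt\le\sum_{j\ge1}t_{j+1}^{-2a'}\le C\int_{t_1}^\infty t^{-2a-2a'}dt<\infty.$$

Let $z_0$ and $z_1$ be the errors for $f=\phi(\cdot-\alpha)$ with $\alpha=0$ and $\alpha=1$, driven by the same Wiener process. Their difference starts at 1 and satisfies
$$d(z_0-z_1)=-g\,(\phi(z_0)-\phi(z_1))\,dt.$$
Since $|\phi(z_0)-\phi(z_1)|\le3\max(z_0^2,z_1^2)\,|z_0-z_1|$, we obtain, for all $t$,
$$|z_0(t)-z_1(t)|\ge\exp\Big(-3\int_0^\infty g\max(z_0^2,z_1^2)\,du\Big)>0.$$
This contradicts the convergence of both errors to zero. ∎

### (f) Proof of Proposition 1

Consider a probe of stage $n$ starting at time $S$. Up to the time it ends or is stopped, put
$$m(t)=\int_S^tw\,\nabla\Phi(x)^\top G\,db.$$
Since $w\|G\|^2\le1$, we have $[m]_t\le HT\langle\|\nabla\Phi\|\rangle_t$. If $H=0$, then $m=0$. Otherwise let $\theta=K\nu/H$, which is known at time $S$. The processes $\exp(\pm\theta m-\frac12\theta^2[m])$ are positive supermartingales starting at 1. By the maximal inequality, outside an event of probability at most $2e^{-\ell}$ we have $|m|\le\frac12\theta[m]+\ell/\theta$ throughout the probe. As $\ell=T\nu^2$, this implies

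$$\frac{\rho}{T\nu}\,|m(t)|\le K\rho\langle\|\nabla\Phi\|\rangle_t+\frac{H\rho}K. \tag{18}$$

The probability that (18) fails in some probe of stage $n$ is at most $4N(n+1)^{-2}$. Let $n(\Phi,K)$ be the first index from which it never fails. Summing over the stages gives the stated tail bound.

Ito's formula, applied to (1) and (7), gives

$$\Phi(x(t))-\Phi(c)=-\frac\rho\nu\langle\nabla\Phi^\top f\rangle_t+A\rho\langle e^\top\nabla\Phi\rangle_t-\frac{\rho}{T\nu}\,m(t)+\xi(t), \tag{19}$$

where the second order term satisfies
$$|\xi(t)|\le\frac12\Big(\frac\rho{T\nu}\Big)^2NL\int_S^tw^2\|G\|^2du\le\frac{NL\rho^2}{2\ell}.$$
Combining (18) and (19) proves (i).

For (ii), use (10) at the end of the probe, with $|\Phi(x)-\Phi(c)|\le H\rho$, $\langle\|\nabla\Phi\|\rangle\le H$ and $\rho\le1$.

For (iii), the same bounds and the sign of $\nabla\Phi^\top f$ turn (18) and (19) into
$$A\langle e^\top\nabla\Phi\rangle\ge-3H-L\rho/2.$$
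On the ball, $\|\nabla\Phi(x)-\nabla\Phi(c)\|\le L\rho$. Thus $e^\top\nabla\Phi(c)\ge-3H/A-2L\rho$ for each of the $2N$ directions $e$. Since $A=6\sqrt N$,
$$\|\nabla\Phi(c)\|\le H/2+2\sqrt NL\rho.$$
Finally $H\le\|\nabla\Phi(c)\|+L\rho$, which gives $\|\nabla\Phi(c)\|\le5\sqrt NL\rho\le AL\rho$. ∎

## 4. Concluding remarks

1. The local function $W$ need not be the global function $V$. Suppose that (2), (3) and (5) hold and that $f(t,x)=J(x-\alpha)+o(\|x-\alpha\|)$ uniformly in $t$, where all eigenvalues of $J$ have positive real part. Lyapunov's matrix equation then supplies a quadratic $W$ and a linear gauge. The same loop thus has the rate $\sqrt{\log\log\tau/\tau}$.

2. Theorems 3 and 4 determine the order of the error, but not the best constant. Our $C(N,\kappa)$ is large. At a regular root the procedures of [5, 8, 13] have efficiency properties that we do not claim.

3. Theorem 4 is a statement about the class $\mathcal C_\psi$, and a particular $f$ may admit a faster rate. It is proved for non-random isotropic noise. We do not assert that (5) is necessary for general matrix noise.

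4. The paper is confined to continuous time and locally Lipschitz $f$. In particular, it does not treat the jumps and infinite slopes that [14] covers in one dimension.

## Appendix

**Lemma 1:** A gauge is an increasing bijection of $[0,\infty)$. For $a\ge1$ it satisfies $\psi(ar)\ge a\psi(r)$ and $\psi^{-1}(au)\le a\psi^{-1}(u)$. If (3) holds, there is a gauge with $\nabla V^\top f\ge\|z\|\psi(\|z\|)$ for all $t$ and all $\|z\|\le1$.

*Proof:* The first assertions follow from the definition. For the last, put
$$\lambda(r)=\inf\{\nabla V^\top f/\|z\|^2:\ t\ge0,\ r\le\|z\|\le1\}\qquad(0<r\le1),$$
and $\lambda(r)=\lambda(1)$ for $r>1$. This function is positive and nondecreasing. The function $\psi(r)=2\int_{r/2}^r\lambda(u)\,du$ is continuous. Moreover $\psi(r)/r=2\int_{1/2}^1\lambda(rv)\,dv$ is positive, nondecreasing and at most $\lambda(r)$. ∎

**Lemma 2:** In the notation of Section 3(d), there are $f_\omega\in\mathcal C_\psi$ with roots $\alpha_\omega$ such that
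$$\sup_x\|f_\omega(x)-f_{\omega'}(x)\|\le5\psi(r_{k-1})$$
whenever $\omega$ and $\omega'$ agree in their first $k-1$ coordinates.

*Proof:* Take Lipschitz functions $\chi,\chi_0$ with values in $[0,1]$. Let $\chi$ vanish outside $(\frac12,5)$ and equal 1 on $[\frac23,\frac{13}3]$. Let $\chi_0$ vanish on $[0,\frac12]$ and equal 1 on $[\frac23,\infty)$. Define $f_\omega=\sum_{k\ge0}\varphi_k$, where
$$\varphi_0(x)=\chi_0(\|x\|)\frac{x}{\|x\|},\qquad \varphi_k(x)=\frac{3\psi(r_{k-1})}{2r_{k-1}}\,\chi\Big(\frac{\|x-\alpha_k\|}{r_k}\Big)(x-\alpha_k)\quad(k\ge1).$$
Write $z=x-\alpha_\omega$, and recall that $\|\alpha_\omega-\alpha_k\|\le r_k/3$.

For $k\ge1$, $\varphi_k$ vanishes unless $r_k/6<\|z\|<16r_k/3$. So at most three of these terms are nonzero at any point. Their Lipschitz constants are uniformly bounded, because $\psi(r_{k-1})/r_{k-1}\le\psi(1)$. Hence $f_\omega$ is globally Lipschitz. Every term vanishes at $\alpha_\omega$.

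Wherever $\varphi_k\ne0$ we have $\|x-\alpha_k\|\ge\|\alpha_\omega-\alpha_k\|$, so $z^\top\varphi_k\ge0$ for all $k\ge0$. If $r_k\le\|z\|\le r_{k-1}$, the cutoff in $\varphi_k$ equals 1 and $z^\top(x-\alpha_k)\ge\frac23\|z\|^2$. Therefore
$$z^\top f_\omega\ge\|z\|^2\,\psi(r_{k-1})/r_{k-1}\ge\|z\|\psi(\|z\|).$$
If $\|z\|\ge1$, then $z^\top f_\omega\ge z^\top\varphi_0\ge\|z\|/2$. This proves (3) and (9).

Finally, $\|\varphi_k\|\le\frac{15}8\psi(r_{k-1})$ for $k\ge1$, and $\psi(r_k)\le\frac14\psi(r_{k-1})$. Hence
$$\sum_{j\ge k}\|\varphi_j\|\le\tfrac52\psi(r_{k-1}).$$
Thus $f_\omega$ is bounded and depends continuously on $\omega$. The terms with $j<k$ depend only on $\omega_1,\dots,\omega_{k-1}$, which gives the stated inequality. ∎

**Lemma 3:** In the notation of Section 3(d), $\sum_ke^{-\Delta_k^2s_k}=\infty$.

*Proof:* Put $v_k=-\log\psi(r_{k-3})$ and $q_k=\psi(r_{k-3})/\psi(r_{k-1})\ge16$. Then $v_k\uparrow\infty$ and $v_{k+2}-v_k=\log q_k$. The definition of $s_k$ gives $\log\log s_k\sim\log v_k$. Hence, for large $k$,
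$$\Delta_k^2s_k=\frac{25\log\log s_k}{q_k^2}\le\frac{50\log v_k}{q_k^2}.$$
If $q_k^2\ge\log v_k$ infinitely often, then infinitely many terms of the series are at least $e^{-50}$.

Otherwise, for all large $k$,
$$v_{k+1}-v_k\le\tfrac12\log\log v_k\le\sqrt{v_k}.$$
Then $\sqrt{v_{k+1}}\le\sqrt{v_k}+\frac12$, so $v_k\le k^2$ eventually. As $q_k^2\ge256$, the $k$th term is eventually at least $k^{-25/64}$. The series diverges in both cases. ∎
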